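# Noise-Calibrated StoNet: Efficient Causal Inference Beyond the Square-Root Sparsity Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

When $s$ of $p$ covariates are relevant, inference on an average treatment effect with sparse neural networks ordinarily requires $s\log p\ll\sqrt n$. We remove this barrier for networks in which treatment and outcome share a hidden layer of fixed width. The covariates are Gaussian with arbitrary unknown covariance, and the outcome noise has constant variance. The upper layers are unknown analytic functions, subject to a curvature condition that generic tanh networks satisfy.

The starting point is that a network with an inaccurately estimated first layer is exactly a stochastic neural network (StoNet). Its hidden noise can be estimated and removed. The resulting intervals have length of order $n^{-1/2}$ and are uniformly valid whenever $s\log p\ll n/\log n$. We prove that this range is sharp in order. We also determine the optimal asymptotic variance, which jumps by an explicit amount at $s\log p\asymp\sqrt n$.

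## 1 Introduction

Suppose that we observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in\mathbb R^p$, a treatment $A\in\{0,1\}$, and an outcome $Y=Y(A)$. The target is the average treatment effect (ATE), $\tau=\mathbb E[Y(1)-Y(0)]$. Given fitted outcome regressions $\hat\mu_a$ and treatment probabilities $\hat\pi_a$, the standard estimator is

$$
\frac1n\sum_{i=1}^n\left[\hat\mu_1(X_i)-\hat\mu_0(X_i)+\frac{(2A_i-1)\{Y_i-\hat\mu_{A_i}(X_i)\}}{\hat\pi_{A_i}(X_i)}\right].\tag{1}
$$

Its bias is a product of two estimation errors. With $s$ unknown relevant covariates, each error is typically of order $\sqrt{s\log p/n}$. This leads to the *ultra-sparsity* condition $s\log p\ll\sqrt n$, where $\ll$ means that the ratio tends to zero.

Fang & Liang (2024) fit both functions with one network, the Causal-StoNet. They add Gaussian noise to its hidden neurons as a training device and let that noise vanish. Their normality theorem for (1) allows $o(n^{3/16})$ connections. We ask how complex such a network can be before root-$n$ inference becomes impossible.

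Let $\mathcal A(R,B)$ be the class of real functions on $\mathbb R^k$ that extend holomorphically to the tube $\{h\in\mathbb C^k:|\mathrm{Im}\,h|<R\}$ and are bounded there by $B$. The constants $k,R,B,\zeta$ are fixed and known.

**Assumption 1** (Shared layer). $X\sim N(0,\Sigma)$ with $\Sigma$ unknown. The hidden layer is $H=WX$, where the unknown matrix $W\in\mathbb R^{k\times p}$ has at most $s$ nonzero columns and is normalized so that $\mathrm{Cov}(H)=I_k$.

**Assumption 2** (Treatment and outcome heads). $P(A=1\mid X)=\pi(H)$ and $Y(a)=m_a(H)+\varepsilon$, with $\varepsilon\sim N(0,\sigma^2)$ independent of $(X,A)$. The heads $\pi,m_0,m_1\in\mathcal A(R,B)$ and the scale $\sigma\in[B^{-1},B]$ are unknown, and $\zeta\le\pi\le1-\zeta$.

We propose to estimate the hidden noise instead of letting it vanish. This has three consequences.

1. **Inference from a crude first layer.** Any estimate of the shared layer with squared error $o(1/\log n)$ suffices. The usual requirement is $o(n^{-1/2})$.

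2. **An exact efficiency bound.** Beyond ultra-sparsity, not knowing $W$ costs exactly as much as not knowing one $k\times k$ noise covariance. Our estimator attains the resulting bound.

3. **A sharp limit.** No estimator attains the root-$n$ rate uniformly once $s\log p\gg n/\log n$.

For $p\ge\max(n,s^3)$, and under the curvature condition in Section 3, the results are as follows. The variances $\mathcal V_0$ and $\mathcal V_1$ are given in (7).

| Regime | Best uniformly attainable accuracy |
|---|---|
| $s\log p\ll\sqrt n$ | root-$n$, with variance $\mathcal V_0$ |
| $\sqrt n\ll s\log p\ll n/\log n$ | root-$n$, with variance $\mathcal V_1$ |
| $s\log p\gg n/\log n$ | error at least of order $n^{-2/5}$ |

**Related Works.** Product-rate conditions underlie double machine learning (Chernozhukov et al., 2018) and its neural versions (Farrell et al., 2021; Fan et al., 2025). They cannot be improved when only the nuisance error rates are known (Balakrishnan et al., 2023; Jin & Syrgkanis, 2024). Ma et al. (2019) study doubly robust estimation in sparse multi-index models. Athey et al. (2018), Bradic et al. (2019), Liu et al. (2023) and Gu et al. (2026) relax the demands on one nuisance function, but still need an $o(n^{-1/4})$ error for the other.

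In linear regression, ultra-sparsity is necessary in general (Cai & Guo, 2017), and can be relaxed with knowledge of the design (Javanmard & Montanari, 2018). Celentano & Wainwright (2023) and Chen et al. (2024) treat linear and generalized linear models with $p\asymp n$. Higher-order orthogonality (Mackey et al., 2018; Jin et al., 2025) permits slower rates in partially linear models, under conditions on the treatment noise that a binary treatment generally violates.

Our identification argument comes from the literature on Berkson measurement error. Wang (2004) uses two conditional moments to estimate parametric nonlinear models with such errors. Chesher (1991) and Evdokimov & Zeleneev (2023) develop small-noise corrections. Sawaya et al. (2024) deconvolve an estimated single index to recover its link. Melnychuk et al. (2024) bound the confounding caused by a learned representation, and Fang & Liang (2026) use StoNets for confounders absent from the data. To our knowledge, the threshold $n/\log n$ and the bound $\mathcal V_1$ are new.

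## 2 A Brief Review of Gaussian Hidden Noise

A StoNet with one noisy layer takes an input $Z\sim\gamma:=N(0,I_k)$ and forms

$$
H=CZ+e,\qquad e\sim N(0,V),\qquad V=I-C^2,\tag{2}
$$

where $C$ is symmetric positive definite and $e$ is independent of $Z$. It then generates $(A,Y)$ from $H$.

For functions, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. For matrices, they denote the trace inner product and the operator norm, and $\mathrm{sym}\,M=(M+M^\top)/2$. Let $\mathrm{He}_\alpha$ be the orthonormal Hermite polynomials, and let $\Pi_N$ project onto polynomials of degree at most $N$.

The span of $\{\mathrm{He}_\alpha:|\alpha|=j\}$ is isometric to the symmetric $j$-tensors. For a $k\times k$ matrix $E$, let $\Gamma(E)$ act on this span as $E^{\otimes j}$. Then $\Gamma(EE')=\Gamma(E)\Gamma(E')$ and $\Gamma(E)^*=\Gamma(E^\top)$. If $Z$ and $H$ are jointly Gaussian and each has law $\gamma$, Mehler's formula gives

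$$
\mathbb E[f(H)\mid Z]=\big(\Gamma(\mathbb E[ZH^\top])f\big)(Z);\tag{3}
$$

see Janson (1997, Chapter 4). The derivative of $\Gamma$ at $I$ in direction $M$ is the operator $L_M$, where

$$
L_Mf=\sum_{i,j}M_{ij}(h_i\partial_j-\partial_i\partial_j)f,
\qquad
\langle F,L_Mf\rangle=\int\nabla F^\top M\nabla f\,d\gamma.\tag{4}
$$

All these operators act coordinatewise on vector-valued functions.

## 3 Noise-Calibrated StoNet

### 3.1 The Structure

Let $\hat W\in\mathbb R^{k\times p}$ be a pilot estimate obtained from separate data. Call it *$d$-accurate* if all $k$ canonical correlations between $\hat WX$ and $H$ are at least $1-d>0$. By standardization and polar decomposition, some invertible linear transform $Z$ of $\hat WX$ then satisfies (2) exactly, with $(1-d)I\preceq C\preceq I$. The unlearned part $e$ affects both treatment and outcome, so it acts as an unmeasured confounder.

Write $\pi_1=\pi$ and $\pi_0=1-\pi$, and define

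$$
b=\mathrm{sym}\,\mathbb E\left[\frac{\nabla\pi_1\nabla m_1^\top}{\pi_1}-\frac{\nabla\pi_0\nabla m_0^\top}{\pi_0}\right],
\qquad Q_a=\nabla m_a\nabla m_a^\top,
\qquad G=\mathrm{Cov}\{Q_A(H)\}.\tag{5}
$$

Here $G$ is an operator on symmetric matrices. To first order in $V$, adjusting for $Z$ produces the bias $\langle b,V\rangle$. To the same order, the outcome variance given $(Z,A)$ is $\sigma^2+\langle Q_A(Z),V\rangle$. The pattern of residual variances therefore reveals the bias, provided that the following condition holds.

**Assumption 3** (Curvature). The smallest eigenvalue of $G$ is at least a fixed $\kappa>0$.

Let $\mathcal P_n$ be the model given by Assumptions 1–3. Put $J=\mathbb E\nabla^2(m_1-m_0)(H)$ and $\lambda_a=\langle G^{-1}b,\,Q_a-\mathbb EQ_A(H)\rangle$. Define

$$
\psi=\frac{(2A-1)\varepsilon}{\pi_A(H)}+\frac12\langle J,HH^\top-I\rangle-\lambda_A(H)(\varepsilon^2-\sigma^2),\tag{6}
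$$

$$
\mathcal V_0=\mathbb E\frac{\sigma^2}{\pi(H)\{1-\pi(H)\}}+\frac12\langle J,J\rangle,
\qquad
\mathcal V_1=\mathcal V_0+2\sigma^4\langle b,G^{-1}b\rangle.\tag{7}
$$

The three terms of (6) are uncorrelated, so $\mathbb E\psi^2=\mathcal V_1$. The term involving $J$ replaces the usual variance of the conditional effect because the covariates are known to be Gaussian.

When $s\log p\ll n/\log n$, we can choose a pilot sample size $n_1$ and an accuracy $d_n$ such that

$$
n_1\ll n,\qquad \frac{s\log p+(\log n)^{2k+1}}{n_1}\ll d_n\ll\frac1{\log n}.\tag{8}
$$

Section 3.2 defines the estimators, and the appendix contains all proofs.

**Theorem 1.** *Suppose that $p\ge n$, $s\log p\ll n/\log n$, and (8) holds. The following statements hold uniformly over $\mathcal P_n$.*

*(a) (First layer) The least-squares pilot is $d_n$-accurate with probability tending to one.*

*(b) (Asymptotic linearity) For this pilot, or any other pilot based on the first $n_1$ records that has the property in (a),*
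$$\sqrt n(\hat\tau-\tau)=n^{-1/2}\sum_{i>n_1}\psi_i+o_P(1).$$

*(c) (Uniformly valid inference) $\hat{\mathcal V}_1-\mathcal V_1=o_P(1)$, and the coverage of $\hat\tau\pm z_{1-\alpha/2}(\hat{\mathcal V}_1/n)^{1/2}$ tends to $1-\alpha$.*

*(d) (Ultra-sparse case) If $s\log p\ll\sqrt n$, one can also require $d_n\ll n^{-1/2}$. The uncorrected estimator $\hat\tau_0$ then satisfies (b) with $\lambda_a=0$, and has asymptotic variance $\mathcal V_0$.*

No condition is placed on the eigenvalues of $\Sigma$ or on the smallest nonzero weight.

The lower bounds are local, so they are not caused by degenerate networks. Fix heads and a value of $\sigma$ that satisfy Assumptions 2–3 with some $B'<B$, $\zeta'>\zeta$ and $\kappa'>\kappa$. Suppose also that $\pi_a$, $1/\pi_a$ and $m_a$ are bounded and holomorphic on the tube of width $2R$. Let $W_0$ have orthonormal rows and at most $s/2$ nonzero columns.

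For any fixed $\delta>0$, consider the members of $\mathcal P_n$ whose heads and $\sigma$ are within $\delta$ of the fixed ones, with $\|W-W_0\|\le\delta$ and $\|\Sigma-I\|\le\delta$. Heads are compared in the supremum norm. Let $\mathcal R_n$ be the minimax mean squared error for $\tau$ over this neighborhood.

**Theorem 2.** *Suppose that $p\ge\max(n,s^3)$.*

*(a) (Classical bound) $\liminf n\mathcal R_n\ge\mathcal V_0$.*

*(b) (Bound beyond ultra-sparsity) If $s\log p\gg\sqrt n$, then $\liminf n\mathcal R_n\ge\mathcal V_1$.*

*(c) (Sharpness of the range) If $s\log p\gg n/\log n$, then $\liminf n^{4/5}\mathcal R_n>0$.*

*(d) (Need for curvature) Remove Assumption 3 from the model and from the fixed heads. If $b\notin\mathrm{range}(G)$ and $s\log p\gg\sqrt n$, then $n\mathcal R_n\to\infty$.*

### 3.2 Moment Deconvolution for Training the Network

Let $T=(1\{A=a\}Y^j)$, indexed by $a=0,1$ and $j=0,1,2$. Then $\mathbb E[T\mid X]=g(H)$, where

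$$(g_{a0},g_{a1},g_{a2})=\pi_a\,(1,\ m_a,\ m_a^2+\sigma^2).$$

For $u\in\mathbb R^6$, put

$$
\Psi(u)=\frac{u_{11}}{u_{10}}-\frac{u_{01}}{u_{00}},\qquad
\Phi_a(u)=\frac{u_{a2}}{u_{a0}}-\Big(\frac{u_{a1}}{u_{a0}}\Big)^2,\qquad w_a(u)=u_{a0}.
$$

Multiply these functions by a fixed smooth, compactly supported cutoff. The cutoff equals one near all values of $g$ allowed by Assumption 2, and vanishes when some $u_{a0}<\zeta/2$. Thus $\tau=\int\Psi(g)\,d\gamma$ and $\Phi_a(g)\equiv\sigma^2$.

For a smooth scalar function $\Xi$ of $u$, write $\mathcal K\Xi=-\frac12(\nabla g)^\top\Xi''(g)\nabla g$, where $\nabla g$ is the Jacobian. Lemma A2 shows that $Q_a=\mathcal K\Phi_a$ and $b=\int\mathcal K\Psi\,d\gamma$. Moreover,

$$
\begin{gathered}
\bar Q=\sum_a\int w_a(g)Q_a\,d\gamma,\qquad
G=\sum_a\int w_a(g)(Q_a-\bar Q)^{\otimes2}\,d\gamma,\\
\Lambda_a=w_a(g)\langle G^{-1}b,Q_a-\bar Q\rangle
\end{gathered}\tag{9}
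$$

express $\mathbb EQ_A(H)$, $G$ and $\pi_a\lambda_a$ through $(g,\nabla g)$.

**Step 1 (Pilot).** On the first $n_1$ records, minimize the average of $|T_i-f(UX_i)|^2$ to within $1/n$. The coordinates of $f$ range over a fixed class $\mathcal A(R,B_1)$ that contains those of every admissible $g$. The matrix $U\in\mathbb R^{k\times p}$ has at most $s$ nonzero columns and satisfies $U\hat\Sigma U^\top\preceq2I$, where $\hat\Sigma$ is the sample second-moment matrix. Let $\hat W$ be the resulting $U$.

**Step 2 (Moments).** Let $\mathbb P_n$ denote the average over the remaining records. Linearly transform $\hat WX$ to $\tilde Z$ so that $\mathbb P_n\tilde Z\tilde Z^\top=I$. With $N=\lceil N_0\log^2n\rceil$ for a large constant $N_0$, set

$$\hat q=\sum_{|\alpha|\le N}\mathbb P_n[T\,\mathrm{He}_\alpha(\tilde Z)]\,\mathrm{He}_\alpha.$$

**Step 3 (Noise calibration).** Choose $(\hat C,\hat\theta)$ to minimize

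$$\sum_a\int\big|\Phi_a(\Gamma(C'^{-1})\hat q)-\theta'\big|\,d\gamma$$

over symmetric $C'$ with $(1-d_n)I\preceq C'\preceq I$ and over $\theta'\in\mathbb R$. Put $\hat g=\Gamma(\hat C^{-1})\hat q$.

**Step 4 (Correction).** Project $\nabla\hat g(h)$ onto a fixed centered Frobenius ball containing all admissible values of $\nabla g$. Substitute this projection and $\hat g$ into the formulas above to obtain $\hat b,\hat G,\hat\Lambda_a$. Take $\hat\Lambda_a=0$ if $\hat G$ is singular. Return

$$
\hat\tau=\int\Big[\Psi(\hat g)-\sum_a\hat\Lambda_a\{\Phi_a(\hat g)-\hat\theta\}\Big]d\gamma.\tag{10}
$$

To obtain $\hat{\mathcal V}_1$, evaluate (7) with $\hat b$, $\hat G$, $\hat\sigma^2=\hat\theta$, the propensity $\hat g_{10}$ clipped to $[\zeta,1-\zeta]$, and $\hat J=\int\Psi(\hat g)(hh^\top-I)\,d\gamma$. The uncorrected estimator is $\hat\tau_0=\int\Psi(\hat q)\,d\gamma$.

Steps 2–4 involve polylogarithmically many moments, with integration and optimization in fixed dimension. Step 1 is a global search. By Theorem 1(b), it may be replaced by any sufficiently accurate method. Sparse sliced inverse regression (Lin et al., 2019) is one candidate.

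## 4 Illustrative Examples

**Deep tanh networks.** If $|\mathrm{Im}\,z|\le\pi/4$, then $|\tanh z|\le1$ and $|\mathrm{Im}\tanh z|\le2|\mathrm{Im}\,z|$. Hence a tanh network of fixed depth, with bounded output bias and bounded incoming $\ell_1$ norms, lies in a class $\mathcal A(R,B)$ that does not depend on its width.

If $\nabla^2m_a$ is nonsingular at one point, the range of $\nabla m_a$ contains an open set. No nonzero quadratic form is constant on such a set, so $G$ is positive definite. For a fully connected architecture with hidden widths at least $k$, the determinant of $\nabla^2m_a(0)$ is analytic in the parameters. It is not identically zero, as $k$ parallel chains of neurons show. Thus $G$ is positive definite for almost every choice of parameters.

**One shared neuron.** For $k=1$,

$$\mathcal V_1-\mathcal V_0=\frac{2\sigma^4b^2}{\mathrm{Var}\{m_A'(H)^2\}}.$$

The heads are bounded, so the denominator is positive unless both outcome heads are constant.

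**A feature that affects only treatment.** Let $k=2$, $\pi=\pi(h_1)$ and $m_0=m_1=m(h_2)$, with both functions strictly increasing. Let $M$ have zero diagonal and unit off-diagonal entries. Then $GM=0$, whereas $\langle b,M\rangle=\mathbb E[(\mathrm{logit}\,\pi)']\,\mathbb E[m']>0$. By Theorem 2(d), the square-root barrier returns. It therefore matters that the outcome uses the features that drive treatment.

## 5 Some Variants of the Noise-Calibrated StoNet

**Constant Effects with Heteroscedastic Noise.** A constant treatment effect can replace constant noise variance. Suppose that $\mathbb E[Y\mid X,A]=m(H)+\tau A$, with $\tau$ bounded and $\pi,m$ as in Assumption 2. The noise may have any conditional law with uniformly subexponential tails.

Use only $j=0,1$ in $T$, and use the single restriction $\Phi=\Psi$ with weight one. Then $Q=\mathrm{sym}(\nabla\mathrm{logit}\,\pi\,\nabla m^\top)$ and $b=\mathbb EQ$. If $G=\mathrm{Cov}(Q)\succeq\kappa$, Theorem 1(a)–(b) holds with

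$$\psi=\{1-\langle G^{-1}b,Q(H)-b\rangle\}\,\frac{(2A-1)\{Y-m(H)-\tau A\}}{\pi_A(H)}.$$

The proof in the appendix covers both cases.

**Arbitrary Covariates and Lower Layers.** Suppose that the shared layer has width one and that the outcome heads have smooth inverses. The propensity is then a smooth function of either conditional outcome mean. If $\sigma$ is known, neither Gaussian covariates nor a linear first layer is needed.

**Proposition 1.** *Let $X$ have any distribution. Let $Y(a)=\mu_a(X)+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2)$ is independent of $(X,A)$ and $\sigma>0$ is known. Suppose that $1/P(A=a\mid X)=\omega_a(\mu_a(X))$ for fixed unknown $\omega_a\in C^\infty(\mathbb R)$.*

*Suppose that separate data provide pilots $Z_a=\hat\mu_a(X)\in[0,1]$, with densities uniformly bounded below on $[0,1]$, such that $|Z_a-\mu_a(X)|\le n^{-\gamma_0}$ for some known $\gamma_0>0$. Then $\tau$ has a root-$n$ consistent, asymptotically normal estimator, however small $\gamma_0$ is.*

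The construction uses unbiased estimation of polynomials in a normal mean (Stefanski, 1989). It is related to the higher-order orthogonalization of Bonhomme et al. (2024).

## 6 Conclusion

Hidden noise can represent the part of a network that the data have failed to learn. Estimating its covariance extends valid inference from $s\log p\ll\sqrt n$ to the optimal range $s\log p\ll n/\log n$, with optimal variance.

The main theorems require Gaussian covariates, a known fixed width $k$, and curvature. They therefore do not contain the setting of Fang & Liang (2024), which allows other covariate laws and growing widths. Our results are asymptotic, and we have not evaluated finite-sample performance. Non-Gaussian covariates with $k>1$ remain open, as does the case of singular $G$ with $b\in\mathrm{range}(G)$.

## A Appendix

### A.1 Preliminary Lemmas

Constants in $\lesssim$ depend only on the fixed model constants and, in the lower bounds, on the fixed heads. We prove uniform statements by considering an arbitrary sequence of distributions in the model. Write $\|f\|_*=\|f\|+\|\nabla f\|$.

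The proofs of Theorem 1(a)–(b) use only Assumption 1 and the following facts. They also hold in the constant-effect variant.

- $\mathbb E[T\mid X]=g(H)$, the coordinates of $g$ lie in $\mathcal A(R,B_1)$, and $T$ is uniformly subexponential given $X$.
- Near the range of $g$, the functions $\Psi,\Phi_a,w_a$ are rational, with denominators that are products of the coordinates $u_{a0}$. There, $\Psi$ and $\Phi_a$ are homogeneous of degree zero.
- Every $\Phi_a(g)$ equals the same constant $\theta$, the weights $w_a(g)$ are nonnegative and sum to one, and $G\succeq\kappa$.

**Lemma A1.** *Let $f\in\mathcal A(R',B')$ for fixed $R',B'$. Let $N_0$ be sufficiently large, and let $\|M\|,\|M'\|\le2d_n$. Then*

$$\|\Gamma(I+M)\Pi_Nf-f-L_Mf\|_*\lesssim\|M\|^2+n^{-2},\qquad\|L_Mf\|_*\lesssim\|M\|.$$

*For every polynomial $u$ of degree at most $N$,*

$$\|\Gamma(I+M)u\|_*\le n^{o(1)}\|u\|,\qquad
\|\{\Gamma(I+M)-\Gamma(I+M')\}u\|\le n^{o(1)}\|M-M'\|\|u\|.$$

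*Proof.* Let $f_j$ be the Hermite component of degree $j$. Cauchy's estimates give a constant $c_1\ge1$ such that

$$\sum_jj(j-1)\cdots(j-r+1)\|f_j\|^2=\int|\nabla^rf|^2d\gamma\le B'^2(c_1r)^{2r}.$$

Taking $r=\lfloor\sqrt j/(2c_1)\rfloor$ yields $\|f_j\|\lesssim e^{-c\sqrt j}$.

On degree $j$, the operator $L_M$ has norm at most $j\|M\|$. Expanding the tensor power shows that $\Gamma(I+M)-I-L_M$ has norm at most $j^2\|M\|^2e^{2jd_n}$. Taking a gradient multiplies norms by $\sqrt j$.

For $j\le N$, we have $jd_n\le d_n\sqrt N\sqrt j=o(1)\sqrt j$. The decay of $f_j$ therefore makes these bounds summable. The terms with $j>N$ contribute $O(n^{-2})$ when $N_0$ is large. This proves the first display.

For the second, the two operators have norms at most $(1+\sqrt N)e^{2Nd_n}$ and $Ne^{2Nd_n}\|M-M'\|$. Finally, $Nd_n=o(\log n)$. ∎

Put $\Delta=\Psi\circ g$ and

$$F=\Psi'(g)-\sum_a\Lambda_a\Phi_a'(g).$$

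The functions $\pi_a$ stay away from zero on a thinner tube. Hence the coordinates of $F$ belong to a fixed class $\mathcal A(R',B')$.

**Lemma A2.** *We have $\mathcal K\Phi_a=Q_a$ and $\int\mathcal K\Psi\,d\gamma=b$. For every matrix $M$,*

$$\Phi_a'(g)\cdot L_Mg=-2\langle Q_a,M\rangle,\qquad\langle F,L_Mg\rangle=0.\tag{A1}$$

*Furthermore, $F\cdot g=0$ and $\sum_jg_j\nabla F_j=-\nabla\Delta$, where $j$ ranges over all coordinates, and*

$$\psi=F(H)\cdot T+\tfrac12\langle J,HH^\top-I\rangle.\tag{A2}$$

*Proof.* For $\rho(u)=u_{aj}/u_{a0}$ and $r=\rho\circ g$, differentiation gives

$$\mathcal K\rho=\mathrm{sym}(\nabla\pi_a\nabla r^\top)/\pi_a,\qquad
\mathcal K(\rho^2)=2r\,\mathcal K\rho-\nabla r\nabla r^\top.$$

These identities imply the first claim.

Differentiating $\Phi_a(g)\equiv\theta$ once and twice gives

$$\Phi_a'(g)\cdot\partial_ig=0,\qquad\Phi_a'(g)\cdot\partial_i\partial_jg=2(Q_a)_{ij}.$$

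This proves the first part of (A1). By (4), $\langle\Psi'(g),L_Mg\rangle=-2\langle b,M\rangle$. By (9),

$$\sum_a\int\Lambda_a\,d\gamma=0,\qquad\sum_a\int\Lambda_aQ_a\,d\gamma=b.\tag{A3}$$

The second part of (A1) follows.

Euler's identity for homogeneous functions gives $F\cdot g=0$. Differentiating it gives $\sum_jg_j\nabla F_j=-\sum_jF_j\nabla g_j=-\nabla\Delta$. Finally, $\Psi'(g)\cdot T=(2A-1)\varepsilon/\pi_A$, and for the variance restriction $\Phi_a'(g)\cdot T=1\{A=a\}(\varepsilon^2-\sigma^2)/\pi_a$. This proves (A2). ∎

### A.2 Proof of Theorem 1(a)

We first bound the prediction error of the pilot, and then convert this into a bound on canonical correlations.

Since $s\log p\ll n_1$, Gaussian covariance concentration and a union bound give

$$\tfrac12\Sigma_{SS}\preceq\hat\Sigma_{SS}\preceq2\Sigma_{SS}\quad\text{for all }|S|\le s$$

with probability tending to one. On this event $W$ is feasible, and every feasible $U$ satisfies $U\Sigma U^\top\preceq4I$.

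For a support $S$, write $UX=\tilde U\xi_S$. Here $\xi_S$ is a standard Gaussian linear transform of $X_S$, of dimension at most $s$, and $\|\tilde U\|\le2$. Take an $n^{-2}$-net for $\tilde U$. Take also a $1/n$-net for the functions $f$ in the supremum norm on $\{|h|\le\log n\}$. This second net has logarithmic size $O((\log n)^{2k+1})$: use Taylor polynomials of degree $O(\log n)$ on $O((\log n)^k)$ small cubes, and round their coefficients.

Altogether, the number of net points $\varphi=f'(U'X)$ has logarithm $O(\mathcal H_n)$, where $\mathcal H_n=s\log p+(\log n)^{2k+1}$. Each candidate differs from its net point by at most

$$D=c\min\{1,\ n^{-2}|\xi_S|+n^{-1}+1(|U'X|>\log n)\},\qquad\mathbb ED\lesssim n^{-1}.$$

Writing $g=g(H)$, the excess loss of the candidate is therefore at least

$$|\varphi-g|^2-2(T-g)\cdot(\varphi-g)-c'D(1+|T|).$$

This variable has mean at least $\mathbb E|\varphi-g|^2-O(1/n)$. It satisfies Bernstein's moment condition with variance factor $O(\mathbb E|\varphi-g|^2+1/n)$ and constant scale. With probability at least $1-1/n$, its empirical mean is at least $\frac12\mathbb E|\varphi-g|^2-O(\mathcal H_n/n_1)$ at every net point. The empirical excess loss of the fitted function is at most $1/n$. Consequently,

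$$\mathbb E_X|g(H)-\hat f(\hat WX)|^2\lesssim\mathcal H_n/n_1.\tag{A4}$$

Rotate $H$ to canonical coordinates, with correlations $\rho_1\le\dots\le\rho_k$, allowing zeros. Let $g_\alpha$ be the Hermite coefficients of $g$ in these coordinates. By (3), the left side of (A4) is at least

$$\sum_\alpha(1-\rho^{2\alpha})|g_\alpha|^2\ge(1-\rho_1^2)\sum_{\alpha_1\ge1}|g_\alpha|^2.$$

Cauchy–Schwarz bounds the last sum below by

$$\frac{(\sum\alpha_1|g_\alpha|^2)^2}{\sum\alpha_1^2|g_\alpha|^2}=\frac{\|\partial_1g\|^4}{\|\partial_1g\|^2+\|\partial_1^2g\|^2}.$$

The denominator is bounded. Also $\kappa\le\sum_a\|(Q_a)_{11}\|^2\lesssim\|\partial_1g\|^2$, because $|(Q_a)_{11}|\lesssim|\partial_1g|^2$ and $\nabla g$ is bounded. Hence $1-\rho_1\lesssim\mathcal H_n/n_1\ll d_n$. ∎

### A.3 Proof of Theorem 1(b)–(d)

Condition on a $d_n$-accurate pilot, and take $Z,C$ as in (2). Steps 2–4 are equivariant under rotations of $\tilde Z$, and the argument applies to every minimizer in Step 3. We may therefore take $\tilde Z=e^\beta Z$, where

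$$\beta=-\tfrac12\log\mathbb P_nZZ^\top=O_P(n^{-1/2}).$$

**Sampling error.** Let $\bar q$ be $\hat q$ computed with $Z$ in place of $\tilde Z$. By (3), its mean is $q=\Gamma(C)\Pi_Ng$. Since $\mathbb E[|T|^2\mid X]$ is bounded, $\mathbb E\|\bar q-q\|^2\lesssim N^k/n$.

The operator $\mathcal D_\beta u=h^\top\beta\nabla u$ preserves polynomials of degree at most $N$, and has norm $O(N\|\beta\|)$ on them. For each such polynomial,

$$u(e^\beta h)=(e^{\mathcal D_\beta}u)(h),\qquad\langle u,\hat q\rangle=\langle e^{\mathcal D_\beta}u,\bar q\rangle.\tag{A5}$$

Thus $\|\hat q-q\|=O_P(n^{-1/2+o(1)})$. By Lemma A1,

$$\eta:=n^{-2}+\sup_{C'}\|\Gamma(C'^{-1})(\hat q-q)\|_*=O_P(n^{-1/2+o(1)}).$$

**Calibration.** For a candidate $(C',\theta')$, put $M=C'^{-1}C-I$ and $t=\theta'-\theta$. Then $\|M\|\le2d_n$ and $M=C-C'+O(d_n\|C-C'\|)$. In particular, $\|M\|\asymp\|\mathrm{sym}\,M\|\asymp\|C-C'\|$.

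Lemma A1 gives

$$\|\Gamma(C'^{-1})\hat q-g-L_Mg\|_*\lesssim\|M\|^2+\eta.$$

The functions $\Phi_a$ have bounded second derivatives. By Taylor's theorem and (A1), the criterion in Step 3 equals

$$\sum_a\int|2\langle Q_a,M\rangle+t|\,d\gamma+O(\|M\|^2+\eta).$$

The integrands are bounded by a constant times $\|M\|+|t|$. Since $G\succeq\kappa$, their squared $L^2$ norms sum to at least a constant times $\|M\|^2+t^2$. The displayed sum is therefore at least $c(\|M\|+|t|)$.

The criterion is $O(\eta)$ at $(C,\theta)$, and $\|M\|\to0$ uniformly over candidates. It follows that

$$\|\hat C-C\|+|\hat\theta-\theta|+\|\hat g-g\|_*\lesssim\eta.\tag{A6}$$

**Removal of the calibration error.** After the projection in Step 4, the estimates of $Q_a$, $\mathcal K\Psi$ and $w_a(g)$ are bounded Lipschitz functions of $(\hat g,\nabla\hat g)$. By (A6), the errors of $\hat b$ and $\hat G$, and the $L^2$ error of $\hat\Lambda_a$, are $O_P(\eta)$. Also $\|\Phi_a(\hat g)-\hat\theta\|=O_P(\eta)$.

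Replacing $\hat\Lambda_a$ by $\Lambda_a$ in (10) thus costs $O_P(\eta^2)$. Taylor's theorem and (A3) give

$$\hat\tau-\tau=\langle F,\hat g-g\rangle+O_P(\eta^2).$$

With $\hat M=\hat C^{-1}C-I$, decompose

$$\hat g-g=\Gamma(\hat C^{-1})(\hat q-q)+\{\Gamma(I+\hat M)\Pi_Ng-g\}.$$

By Lemma A1 and (A1), the inner product of $F$ with the term in braces is $O_P(\eta^2)$. In the first term, Lemma A1 allows us to replace $\hat C$ by $C$ at a cost of $O_P(n^{-1+o(1)})$. Therefore

$$\hat\tau-\tau=\langle\tilde F,\hat q-q\rangle+o_P(n^{-1/2}),\qquad\tilde F=\Gamma(C^{-1})\Pi_NF.$$

The function $\tilde F$ is deterministic given the pilot. Lemma A1 gives $\|\tilde F-F\|_*\to0$ and $\|q-g\|_*\to0$.

**The linear term.** By (A5),

$$\langle\tilde F,\hat q-q\rangle=(\mathbb P_n-\mathbb E)[\tilde F(Z)\cdot T]+\langle\mathcal D_\beta\tilde F,q\rangle+o_P(n^{-1/2}).$$

The function $F$ is Lipschitz, $\mathbb E|Z-H|^2\to0$, and $\mathbb E[|T|^2\mid X]$ is bounded. Hence $\{\tilde F(Z)-F(H)\}\cdot T\to0$ in mean square. Since $F\cdot g=0$, the first term equals $\mathbb P_n[F(H)\cdot T]+o_P(n^{-1/2})$.

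For the second term, use $\||h|f\|\lesssim\|f\|_*$, Lemma A2, and Gaussian integration by parts:

$$\langle\mathcal D_\beta\tilde F,q\rangle=-\int h^\top\beta\nabla\Delta\,d\gamma+o(\|\beta\|)=-\langle J,\beta\rangle+o(\|\beta\|).$$

The matrix $ZZ^\top-HH^\top$ is centered and tends to zero in mean square. Thus $\beta=-\frac12\mathbb P_n(HH^\top-I)+o_P(n^{-1/2})$. Together with (A2) and $n_1\ll n$, this proves (b).

The variables $\psi$ have uniformly bounded fourth moments and variances bounded below. Lyapunov's theorem gives normality, and (A6) gives consistency of $\hat{\mathcal V}_1$. This proves (c).

For (d), take $F=\Psi'(g)$. Since $\|q-g\|\lesssim d_n+n^{-2}$, Taylor's theorem gives $\hat\tau_0-\tau=\langle\Pi_NF,\hat q-q\rangle+o_P(n^{-1/2})$. The analysis of the linear term applies with $\tilde F=\Pi_NF$. ∎

### A.4 Proof of Theorem 2

We first show that sparse deterministic networks can imitate a StoNet. The calculation uses the sparse-mixture method; see Ingster et al. (2010).

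Write $o=(a,y)$ and $\ell(o\mid h)=\pi_a(h)\phi_\sigma(y-m_a(h))$, where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. For a small symmetric matrix $K$, let

$$\Sigma=I+W_0^\top KW_0,\qquad Z=(I+K)^{-1/2}W_0X.$$

For $0\preceq V\prec I$, let $\bar P$ be the law of $(X,A,Y)$ when the hidden layer is $(I-V)^{1/2}Z+V^{1/2}\xi$, with fresh noise $\xi\sim\gamma$. Let $\bar\ell(o\mid Z)$ be the resulting conditional density.

Outside the support of $W_0$, take $k$ disjoint blocks of $p'\asymp p$ coordinates. Put $r=\lfloor s/(2k)\rfloor\ge1$. Independently for each $l$, let row $l$ of $U$ have $r$ entries equal to $r^{-1/2}$, placed uniformly in block $l$. Let $P_U$ be the law of the deterministic network with

$$W=(I-V)^{1/2}(I+K)^{-1/2}W_0+V^{1/2}U.$$

This network satisfies Assumption 1. Its ATE is $\int(m_1-m_0)\,d\gamma$ for every $U$, $K$ and $V$.

**Lemma A3.** *There is $c_0>0$ such that $\mathrm{TV}(\mathbb E_UP_U^{\otimes n},\bar P^{\otimes n})\to0$ whenever $\|V\|\le c_0s\log p/n$. The convergence is uniform under Assumption 2.*

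*Proof.* The ratio $dP_U/d\bar P$ equals $f_{Z,o}(UX)$, where

$$f_{Z,o}(\xi)=\ell(o\mid(I-V)^{1/2}Z+V^{1/2}\xi)\big/\bar\ell(o\mid Z).$$

This function has $\gamma$-mean one. The Gaussian Poincaré inequality gives

$$\mathbb E_{\bar P}\mathrm{Var}_\gamma(f_{Z,o})\le\|V\|\sum_a\int\frac{\sup_h|\nabla\ell(o\mid h)|^2}{\inf_h\ell(o\mid h)}\,dy\le c\|V\|.$$

Let $U'$ be an independent copy of $U$. Under $\bar P$, the pair $(UX,U'X)$ is independent of $(Z,A,Y)$. Its cross-covariance is $\mathrm{diag}(N_l/r)$, where $N_l$ is the overlap of the supports in block $l$. By (3), the expected product of the two likelihood ratios is at most $1+c\|V\|\sum_lN_l/r$.

The $N_l$ are independent hypergeometric variables. Their moment generating functions are bounded by that of $\mathrm{Binomial}(r,r/p')$. Hence

$$1+\chi^2(\mathbb E_UP_U^{\otimes n},\bar P^{\otimes n})\le\exp\{k(r^2/p')e^{cn\|V\|/r}\}.$$

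Choose $c_0$ so that the inner exponential is at most $p^{1/4}$. Since $r^2/p'=O(p^{-1/3})$, the right side tends to one. ∎

Under $\bar P$, the component of $X$ orthogonal to the rows of $W_0$ is independent noise with a known law. For bounded losses, Lemma A3 therefore transfers lower bounds from the fixed-dimensional experiment $(W_0X,A,Y)$, with randomized estimators allowed, to our model.

**Parts (a) and (b).** For $t\downarrow0$, consider the paths

$$(tK,\ tV,\ \pi+tf,\ m_a+tf_a,\ \sigma^2+tv).$$

Here $V\succeq0$, and $f,f_0,f_1$ are finite sums of sines and cosines of linear forms. Such sums are bounded on every tube and dense in $L^2(\gamma)$. For small $t$, the corresponding laws $P_U$ lie in the prescribed neighborhood.

By the heat equation, the density of $(W_0X,A,Y)$ is continuously differentiable in $t\ge0$. Its logarithmic derivative is $O(1+|W_0X|^2+Y^2)$, and the densities have a common Gaussian envelope. Dominated convergence gives differentiability in quadratic mean. At $t=0$, the score is

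$$S=\tfrac12\langle K,HH^\top-I\rangle-\tfrac12H^\top K\nabla\log\ell+S(f,f_a,v)-\frac{L_V\ell}{2\ell},$$

where

$$S(f,f_a,v)=\frac{(A-\pi)f}{\pi(1-\pi)}+\frac{\varepsilon f_A}{\sigma^2}+\frac{v(\varepsilon^2-\sigma^2)}{2\sigma^4}.$$

Direct differentiation gives, for every symmetric $V$,

$$-\frac{L_V\ell}{2\ell}=S\big(-\tfrac12L_V\pi,\ f_a^V,\ \langle Q_A,V\rangle\big),\qquad
f_a^V=-\tfrac12L_Vm_a+\frac{\nabla\pi_a^\top V\nabla m_a}{\pi_a}.\tag{A7}$$

By (4), $\mathbb E(f_1^V-f_0^V)=\langle b,V\rangle$.

The derivative of $\tau$ along the path is $\mathbb E(f_1-f_0)$. This equals $\mathbb E[\psi S]$, for the following reasons:

- The two terms involving $K$ contribute $\frac12\langle J,K\rangle$ and $-\frac12\langle J,K\rangle$.
- The term $S(f,f_a,v)$ contributes $\mathbb E(f_1-f_0)$, because $\mathbb E\lambda_A=0$.
- The term involving $V$ contributes $\langle b,V\rangle-\mathbb E[\lambda_A\langle Q_A,V\rangle]=0$.

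The closed linear span of the scores contains every square-integrable $(A-\pi)f(H)$ and $\varepsilon f_A(H)$. It therefore contains $H^\top K\nabla\log\ell$, and hence $\langle K,HH^\top-I\rangle$. By (A7), it also contains $(\varepsilon^2-\sigma^2)(v+\langle Q_A,M\rangle)$ for every $v$ and every symmetric $M$. Thus $\psi$ belongs to the span.

We now use the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). Suppose that the scores form a convex cone and that the derivative of the target is represented by $\psi$ in their closed linear span. Then, for every subconvex loss, the supremum over finite sets of paths of the asymptotic worst-case risk at $t=n^{-1/2}$ is at least the risk of $N(0,\mathbb E\psi^2)$.

If $s\log p\gg\sqrt n$, Lemma A3 applies to each path at $t=n^{-1/2}$. Use the loss $\min(x^2,L)$ and let $L\to\infty$. This proves (b). Restricting to $V=0$ and omitting the last term of (6) proves (a), without using Lemma A3.

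**Part (c).** Take $K=0$ and $V=\nu I$, where $\nu=\min\{c_0s\log p/n,(\log n)^{-1/2}\}$. Then $\nu\to0$ and $\nu\log n\to\infty$. Put

$$t=n^{-1/5},\qquad\omega=\frac{\log n}{6R},\qquad u(h)=\cos(\omega h_1),\qquad\epsilon_a=2a-1.$$

Compare the fixed heads with

$$\pi_a^\dagger=\pi_a+\epsilon_atu,\qquad m_a^\dagger=m_a+tu-\frac{\epsilon_at^2}{2\pi_a},\qquad(\sigma^\dagger)^2=\sigma^2-\frac{t^2}2.$$

Since $te^{R\omega}=n^{-1/30}$, the perturbations tend to zero uniformly on the tube of width $R$. Both families $P_U$ therefore lie in the neighborhood for large $n$. Their ATEs differ by

$$\frac{t^2}2\,\mathbb E\Big(\frac1{\pi_1}+\frac1{\pi_0}\Big)\ge2t^2.$$

Let $\phi=\phi_\sigma(y-m_a(h))$, and use dots for derivatives with respect to the mean. Since $\partial_{\sigma^2}\phi=\ddot\phi/2$, Taylor's theorem gives

$$\ell^\dagger-\ell=t\cos(\omega h_1)(\epsilon_a\phi+\pi_a\dot\phi)+\frac{t^2}2\cos(2\omega h_1)\Big(\epsilon_a\dot\phi+\frac{\pi_a\ddot\phi}2\Big)+O(t^3\mathcal E(y)),$$

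where $\mathcal E(y)=\exp\{-y^2/(2\sigma^2)+c|y|\}$.

The factors multiplying the cosines are holomorphic and $O(\mathcal E(y))$ on the tube of width $2R$. For any such factor $f$, shifting the contour in $h_1$ gives, uniformly in $x$,

$$\left|\int f(h)e^{\pm i\omega h_1}\,dN(x,\nu I)(h)\right|\lesssim\mathcal E(y)e^{-2R\omega+2R^2/\nu}=\mathcal E(y)n^{-1/3+o(1)}.$$

The same bound holds at frequency $2\omega$. Hence $|\bar\ell^\dagger-\bar\ell|\le n^{-8/15+o(1)}\mathcal E(y)$.

Also $\bar\ell\gtrsim\exp\{-y^2/(2\sigma^2)-c|y|\}$. It follows that $\chi^2(\bar P^\dagger,\bar P)\le n^{-16/15+o(1)}=o(1/n)$. By Lemma A3, the total variation distance between the two mixtures of $n$-sample laws tends to zero. Le Cam's two-point bound gives $\mathcal R_n\gtrsim t^4=n^{-4/5}$.

**Part (d).** Choose a symmetric $M\in\ker G$ with $\langle b,M\rangle=1$, and write $M=V_+-V_-$ with $V_\pm\succeq0$. Then $\langle Q_A,M\rangle$ is constant.

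Fix a small $\iota>0$. By (A7), the score for $M$ is within $\iota$ in $L^2$ of a score $S(f,f_a,v)$, where $f,f_0,f_1$ are trigonometric sums and $\mathbb E(f_1-f_0)\ge1/2$. Compare the path in direction $V_+$ with the path in direction $(V_-,f,f_a,v)$, both at $t=(\iota\sqrt n)^{-1}$.

Their scores differ by at most $\iota$ in $L^2$. The $n$-sample total variation distance is therefore bounded away from one by an absolute constant, for large $n$. Their ATEs differ by at least $t/2$. Lemma A3 and the two-point bound give $\liminf n\mathcal R_n\ge c/\iota^2$. Let $\iota\downarrow0$. ∎

### A.5 Proof of Proposition 1

Condition on the pilots. Fix an arm $a$, drop its subscript, and put $D=1\{A=a\}$. Choose an integer $r\ge2$ with $r\gamma_0>1$. For a smooth function $f$, define

$$f^\sharp=\sum_{j<r}\frac{\sigma^j}{\sqrt{j!}}\,f^{(j)}(Z)\,\mathrm{He}_j\Big(\frac{Y-Z}\sigma\Big).$$

Given $X$ and $D=1$, its mean is the Taylor polynomial of $f$ at $Z$, evaluated at $\mu(X)$. This equals $f(\mu(X))+O(n^{-1}\sup|f^{(r)}|)$.

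Let $\varphi$ be the vector of orthonormal Legendre polynomials on $[0,1]$ of degree at most $L=\lfloor n^\iota\rfloor$, for a small $\iota<\gamma_0/2$. By Markov's inequality for polynomials, $\varphi$ and its first $r$ derivatives are $O(L^c)$ on $[-n^{-\gamma_0},1+n^{-\gamma_0}]$. Here and below, $c$ depends only on $r$. Since $\omega$ is infinitely differentiable, some $\vartheta^\top\varphi$ approximates it within $O(n^{-1})$ in $C^r[-1,2]$.

Define $\hat\vartheta$ by the linear equations

$$\mathbb P_n\big[\varphi(Z)\{D\,\hat\vartheta^\top\varphi^\sharp-1\}\big]=0.$$

Their coefficient matrix is

$$\mathbb E[D\varphi(Z)\varphi(Z)^\top]+O_P\{L^c(n^{-\gamma_0}+n^{-1/2})\}.$$

The leading term is uniformly positive definite, because the density of $Z$ is bounded below and $\omega$ is bounded on $[-1,2]$. At $\vartheta$, the left side of the equations is $O_P(L^cn^{-1/2})$, because $\mathbb E[D\omega(\mu(X))\mid X]=1$. Hence $|\hat\vartheta-\vartheta|=O_P(L^cn^{-1/2})$ for small $\iota$.

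Write $f^\flat$ for the $\sharp$-transform of $x\mapsto f(x)(x-Z)$. Estimate $\mathbb E\mu(X)$ by

$$\mathbb P_n[Z+D\,\hat\vartheta^\top\varphi^\flat].$$

We have $|\mathbb P_nD\varphi^\flat|=O_P\{L^c(n^{-\gamma_0}+n^{-1/2})\}$. For small enough $\iota$, the estimator therefore equals $\mathbb P_n[Z+D\omega^\flat]+o_P(n^{-1/2})$.

The summand $Z+D\omega^\flat$ has mean $\mathbb E\mu(X)+O(n^{-1})$ and bounded fourth moment. Given $X$ and $D=1$, its first Hermite coefficient in $\varepsilon/\sigma$ is $\sigma\omega(\mu(X))+o(1)$, and $\omega(\mu(X))\ge1$. The difference of the summands for the two arms therefore has variance bounded above and below. Lyapunov's theorem completes the proof. ∎
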